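# PIECEWISE CONSTANT MINIMIZERS OF THE PHASE-FIELD MUMFORD-SHAH TV MODEL FOR IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mumford-Shah total variation (MSTV) regularization, also known as the Kobayashi-Warren-Carter energy, weights the total variation by an edge indicator of width $\epsilon$. We show that it produces exact segmentations at positive $\epsilon$, without any singular limit. The images take values in a bounded interval and are defined on a bounded convex domain in $\mathbf R^n$, $n\ge2$. If the gradient and the curvature of the data term are bounded by $\lambda\ge1$ and $\epsilon\lambda$ is small, then minimizers exist, and each is piecewise constant with at most $C\lambda^n$ regions, uniformly in $\epsilon$. The restriction on $\epsilon\lambda$ is needed, and the exponent $n$ is optimal. For a class of smoothing forward operators, which includes Gaussian blur, every local minimizer has finitely many constant regions for every $\epsilon>0$. For positive images and small $\epsilon$, we also bound the number of regions of the iterates and cluster points of the EM+MSTV algorithm with exactly solved steps.

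*2020 Mathematics Subject Classification.* Primary: 49Q20, 94A08; Secondary: 49N60, 92C55.

*Key words and phrases.* Image reconstruction, Mumford-Shah TV, Kobayashi-Warren-Carter energy, phase field, expectation maximization (EM), computerized tomography.

## 1. Introduction

In computerized tomography (CT), microscopy and astronomy, an image $u$ must be recovered from a noisy observation $y$ of $Au$, where $A$ is a linear operator. Such problems are ill-posed, and the regularization largely decides what the reconstruction looks like. Yan, Bui, Cong and Vese [20] proposed EM-Type algorithms that allow non-convex regularizations. Their non-convex example is the MSTV functional of Shah [17],

$$J(u,v)=\int_\Omega v^2\,d|Du|+\alpha\int_\Omega\Big(\epsilon|\nabla v|^2+\frac{(1-v)^2}{4\epsilon}\Big),\tag{1}$$

where $v$ is an edge indicator of Ambrosio-Tortorelli type [3]. The same energy is the Kobayashi-Warren-Carter model of a polycrystal [13]. The reconstruction problem is

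$$\underset{a\le u\le b,\ v}{\text{minimize}}\quad \mathcal E(u,v):=J(u,v)+F(u),\tag{2}$$

where $F$ is the negative log-likelihood divided by a regularization parameter $\beta$. In the experiments of [20], MSTV gives sharper edges than total variation (TV). The analysis there concerns convergence to local minima and does not describe these minima. This paper describes them in the continuous setting.

For fixed $v$, the functional (1) is a weighted TV, which has no preference for jumps over ramps. One might therefore expect a true segmentation only in the limit $\epsilon\to0$. We prove that it occurs at positive $\epsilon$ in two situations.

* Suppose that the gradient and curvature of $F$ are bounded by $\lambda\ge1$ (Assumption 1) and that $\epsilon\lambda$ is small. Then every minimizer is piecewise constant with at most $C\lambda^n$ regions (Theorem 5.2). The data may be smooth or rough, and $C$ does not depend on $\epsilon$.
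* Suppose that the forward operator is also smoothing (Assumption 2). Then every *local* minimizer has finitely many constant regions in a range of $\epsilon$ determined by the operator (Theorem 5.3). For blur with an $H^1$ kernel, and for CT with finitely many beams, the range is all $\epsilon>0$. For the full X-ray transform with regular noise, it is $\epsilon^2<c\beta$.

The closest earlier work concerns the limit $\epsilon\to0$, in which a jump of height $t$ costs $t/(1+t)$ when $\alpha=1$ [1, 12]. For this limit functional, Giga, Kubo, Kuroda, Okamoto and Sakakibara [9] proved that one-dimensional denoising of continuous data gives piecewise constant minimizers, and they asked what happens in higher dimensions. See also [10, 11]. Their argument uses the strict subadditivity of the jump cost, and (1) contains no such term. For $\epsilon>0$, particular steady states with Dirichlet data are studied in [15], but we know of no earlier finiteness theorem for (2).

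We also mention three related results. TV denoising creates no new jumps [6]. With finitely many measurements, some TV solution takes finitely many values, with a bound that grows with the number of measurements [4, 5]. Nikolova [16] analyzed the edges produced by non-convex penalties on a fixed pixel grid.

Our proof rests on an instability. Take two level surfaces of $u$ that enclose a small set $G$, and transfer some contrast from one to the other. This adds a dipole layer to the equation for $v$. By adjusting $v$ we gain, to second order, at least a multiple of $|G|/(\epsilon+|G|^{1/n})$, while the data term loses at most a multiple of $\lambda|G|$. Hence distinct level sets cannot be close. Two difficulties must be overcome: the weight $v^2$ may vanish, and level surfaces may touch each other or be singular.

The remaining sections are arranged as follows. Section 2 gives the assumptions and optimality conditions. In section 3 we bound $v$ from below, and in section 4 we estimate the dipole layer. Section 5 contains the main theorems and the examples showing sharpness. Section 6 applies them to deblurring, CT and the EM+MSTV algorithm, and section 7 concludes.

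## 2. The MSTV Model

Let $\Omega\subset\mathbf R^n$, $n\ge2$, be bounded, open and convex. Fix $\alpha>0$ and $a<b$, and put $L=b-a$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Omega,\alpha,L$. We use standard facts on $BV$ functions from [2], and $P(E;O)$ is the perimeter of $E$ in $O$.

Write $\Omega_r(x)=\Omega\cap B_r(x)$. For $x\in\Omega$ and $r\le\operatorname{diam}\Omega$, this convex set contains a ball of radius $cr$. Therefore

$$\min\{|E\cap\Omega_r(x)|,\ |\Omega_r(x)\setminus E|\}^{(n-1)/n}\le C\,P(E;\Omega_r(x)),\tag{3}$$

and the same inequality holds in $\Omega$.

Let $\mathcal U=\{u\in L^\infty(\Omega):a\le u\le b\}$. A pair $(u,v)$ is *admissible* if $u\in BV(\Omega)\cap\mathcal U$ and $v\in H^1(\Omega)\cap L^\infty(\Omega)$. Sobolev functions are identified with their precise representatives. These are defined $\mathcal H^{n-1}$-a.e., hence $|Du|$-a.e., so (1) makes sense. If $u,\bar u\in BV\cap\mathcal U$ and $\zeta\in H^1$ with $0\le\zeta\le1$, the product rule gives

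$$|D((1-\zeta)u+\zeta\bar u)|\le(1-\zeta)|Du|+\zeta|D\bar u|+L|\nabla\zeta|\,dx.\tag{4}$$

A *local minimizer* is an admissible pair that minimizes $\mathcal E$ among the admissible pairs close to it in the norm of $(BV\cap L^\infty)\times(H^1\cap L^\infty)$. This includes local minimizers for any weaker norm.

We call $u$ *piecewise constant with $N$ regions* if there is a relatively closed set $\Gamma\subset\Omega$ such that:

* $\mathcal H^{n-1}(\Gamma)<\infty$, and $\Gamma$ equals the jump set of $u$ up to an $\mathcal H^{n-1}$-null set;
* $\Omega\setminus\Gamma$ has $N$ connected components, and $u$ is a.e. constant on each of them.

**Assumption 1.** There are $\lambda\ge1$, a linear operator $B$ from $L^2(\Omega)$ to a Hilbert space with $\|B\|^2\le\lambda$, and functions $p_u$ with $\|p_u\|_\infty\le\lambda$, such that $F:\mathcal U\to\mathbf R$ satisfies

$$F(u')\le F(u)+\int_\Omega p_u\,(u'-u)+\frac12\|B(u'-u)\|^2\qquad\text{for all }u,u'\in\mathcal U.\tag{5}$$

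Assumption 1 is in force throughout. Applying (5) along finer and finer subdivisions of a segment gives $|F(u')-F(u)|\le\lambda\|u'-u\|_1$. Convexity of $F$ is not required. The next assumption is used only where we say so.

**Assumption 2.** The operator $B$ is compact. Moreover, $\Omega$ is partitioned, up to a null set, into convex sets $Z_1,\dots,Z_K$ such that

$$\omega:=\limsup_{r\to0}\ \frac1r\ \sup_{u,\,Q,\,k}\ \inf_{\ell\text{ affine}}\|p_u-\ell\|_{L^\infty(Q\cap Z_k)}<\infty ,$$

where $u\in\mathcal U$, $1\le k\le K$, and $Q$ ranges over the cubes of side $r$.

**Remark 1.** If the gradients $\nabla p_u$ are uniformly equicontinuous on each $Z_k$, then $\omega=0$.

For a given pair $(u,v)$ we write $p=p_u$, $\mu=|Du|$, and

$$\mathcal Q(w)=\int_\Omega w^2\,d\mu+\alpha\int_\Omega\Big(\epsilon|\nabla w|^2+\frac{w^2}{4\epsilon}\Big).$$

**Lemma 2.1.** *A local minimizer satisfies $0\le v\le1$ and*

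$$\int vw\,d\mu+\alpha\int\Big(\epsilon\nabla v\cdot\nabla w-\frac{(1-v)w}{4\epsilon}\Big)=0\qquad\text{for all }w\in H^1\cap L^\infty,\tag{6}$$

$$\int v^2d\mu+\int pu\le\int v^2d|Du'|+\int pu'\qquad\text{for all }u'\in BV\cap\mathcal U.\tag{7}$$

*Proof.* The functional $\mathcal E(u,\cdot)$ is quadratic and strictly convex, so $v$ is its unique minimizer and (6) holds. Truncating $v$ to $[0,1]$ does not increase the energy, so $0\le v\le1$. For (7), compare $u$ with $u+t(u'-u)$, use (5) and the convexity of the weighted TV, and let $t\downarrow0$. ∎

**Lemma 2.2.** *Let $(u,v)$ be a local minimizer. Suppose that $h\in BV\cap L^\infty$ and a signed measure $\nu$ satisfy $u+th\in\mathcal U$ and $|D(u+th)|=\mu+t\nu$ for all small $|t|$. Then*

$$\Big(\int vw\,d\nu\Big)^2\le\frac12\|Bh\|^2\,\mathcal Q(w)\qquad\text{for all }w\in H^1\cap L^\infty.\tag{8}$$

*Proof.* Fix $s\in\mathbf R$. For small $t$, expanding (1) and using (5) gives

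$$\begin{aligned}0&\le\mathcal E(u+th,v+tsw)+\mathcal E(u-th,v-tsw)-2\mathcal E(u,v)\\&\le t^2\Big(2s^2\mathcal Q(w)+4s\int vw\,d\nu+\|Bh\|^2\Big).\end{aligned}$$

Hence the discriminant of this polynomial in $s$ is not positive. ∎

## 3. The Edge Indicator is Bounded Away from Zero

We use the truncation method of De Giorgi and Stampacchia [18], with conical barriers so that the bounds are uniform in $\epsilon$. For $0<\kappa\le\frac14$, $k\in[\kappa,2\kappa]$ and $x_0\in\Omega$, put

$$\varphi(x)=k-\frac{\kappa}{\epsilon}|x-x_0|,\qquad z=(\varphi-v)_+,\qquad T=\{z>0\}.$$

If $v\ge0$, then $T\subset B_{2\epsilon}(x_0)$, and $0\le v<\varphi\le2\kappa$ on $T$.

**Lemma 3.1.** *For all $C_1,\bar\epsilon>0$ there is $\kappa_0=\kappa_0(\Omega,C_1,\bar\epsilon)\in(0,\frac14]$ with the following property. Let $\epsilon\le\bar\epsilon$, $\kappa\le\kappa_0$ and $0\le v\in H^1(\Omega)$. If*

$$\epsilon^2\int|\nabla z|^2+\int z\le C_1\kappa^2|T|\tag{9}$$

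*for all $x_0\in\Omega$ and $k\in[\kappa,2\kappa]$, then $v\ge\kappa$ a.e.*

*Proof.* Here the constants depend on $\Omega,C_1,\bar\epsilon$. Fix $x_0$ and let $I(k)=\int z$. This function is Lipschitz, and $I'(k)=|T|$ for a.e. $k$. By (9) and the Cauchy-Schwarz inequality, $\|z\|_{W^{1,1}}\le C(\kappa/\epsilon)|T|$. The Hölder and Sobolev inequalities give

$$I\le|T|^{1/n}\|z\|_{n/(n-1)}\le C\frac\kappa\epsilon\,(I')^{(n+1)/n}.$$

Suppose that $I(\kappa)>0$. Then $(I^{1/(n+1)})'\ge c(\epsilon/\kappa)^{n/(n+1)}$ a.e. on $[\kappa,2\kappa]$, so $I(2\kappa)\ge c\kappa\epsilon^n$. But (9) gives $I(2\kappa)\le C\kappa^2\epsilon^n$, which is a contradiction for small $\kappa_0$. Thus $v\ge\kappa-\kappa|x-x_0|/\epsilon$ a.e. Now let $x_0$ run through a countable dense set. ∎

### 3.1. Minimizers

**Proposition 3.2.** *There is $\kappa=\kappa(\Omega,\alpha,L)>0$ with the following property. Let $\epsilon\lambda\le\kappa^2$. Let $(u,v)$ be admissible with $0\le v\le1$, and suppose that $\mathcal E(u,v)\le\mathcal E(u',v')$ for all admissible pairs with $v\le v'\le1$. Then $v\ge\kappa$ a.e.*

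*Proof.* We raise $v$ and flatten $u$ at the same time. For $\delta>0$ put

$$v'=v+z,\qquad\theta=\Big(\frac{v+\delta}{v'+\delta}\Big)^2,\qquad u'=\theta u+(1-\theta)a.$$

Then $0<\theta\le1$, $\theta=1$ outside $T$, and $(v')^2\theta\le(v+\delta)^2$. On $T$ we have

$$(v')^2|\nabla\theta|\le2v'(|\nabla v|+|\nabla\varphi|)\le4\kappa(|\nabla v|+\kappa/\epsilon).$$

By (4),

$$\int(v')^2d|Du'|\le\int(v+\delta)^2d\mu+4\kappa L\int_T\Big(|\nabla v|+\frac\kappa\epsilon\Big).$$

Also $F(u')-F(u)\le\lambda L|T|$ and $(1-v)^2-(1-v')^2\ge z$. Comparing the energies and letting $\delta\to0$, we obtain

$$\alpha\epsilon\int_T\Big(|\nabla v|^2-\frac{\kappa^2}{\epsilon^2}\Big)+\frac{\alpha}{4\epsilon}\int z\le4\kappa L\int_T\Big(|\nabla v|+\frac\kappa\epsilon\Big)+\lambda L|T|.$$

Multiply by $\epsilon$, and use Young's inequality, $\epsilon\lambda\le\kappa^2$ and $|\nabla z|\le|\nabla v|+\kappa/\epsilon$. This gives (9) with $C_1=C_1(\alpha,L)$. Since $\epsilon\le1$, we may take $\kappa=\kappa_0(\Omega,C_1,1)$. ∎

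### 3.2. Local minimizers

For smoothing operators, the first-order conditions are enough.

**Proposition 3.3.** *There is $c_1=c_1(\Omega,\alpha,L,K)>0$ with the following property. Suppose that Assumption 2 holds and that $\bar\epsilon^{\,2}\omega<c_1$. Then there is $\kappa>0$ such that, for every $\epsilon\le\bar\epsilon$, we have $v\ge\kappa$ a.e. whenever the admissible pair $(u,v)$ satisfies $0\le v\le1$, (7), and the inequality "$\ge$" in (6) for all $w\ge0$.*

*Proof.* Here the constants may depend on $K$. Let $\omega'>\omega$. Choose $r_*\le1$ so that the affine approximation errors in Assumption 2 are less than $\omega'r$ for $r\le r_*$.

*Step 1: a comparison image at scale $r\le r_*$.* Take a grid of cubes $Q$ of side $r$. On each $Q\cap Z_k$ choose an affine $\ell$ with $|p-\ell|\le\omega'r$. Set $\bar u_r=b$ where $\ell<0$ and $\bar u_r=a$ elsewhere. We claim that, for $0\le\zeta\in H^1(\Omega)$,

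$$p\,(\bar u_r-u)\le L\omega'r,\qquad\int\zeta\,d|D\bar u_r|\le C\int\Big(|\nabla\zeta|+\frac\zeta r\Big).\tag{10}$$

The first inequality holds because $\ell\,(\bar u_r-u)\le0$. For the second, extend $\zeta$ to $\mathbf R^n$ by an operator that is bounded on both $L^1$ and $W^{1,1}$. In each cube, $\{\bar u_r=b\}$ consists of at most $K$ convex sets $Y$. Almost every line parallel to a coordinate axis meets $\partial Y$ at most twice. Integration along these lines gives

$$\int_{\partial Y}|\zeta|\,d\mathcal H^{n-1}\le2n\int_Q\Big(|\nabla\zeta|+\frac{|\zeta|}{r}\Big).$$

Summing over all $Y$ proves (10).

If also $\zeta\le1$, then (7) and (4) give

$$\int v^2\zeta\,d\mu\le\int v^2\zeta\,d|D\bar u_r|+L\int v^2|\nabla\zeta|+L\omega'r\int\zeta.\tag{11}$$

*Step 2: the scale is adapted to the size of $v$.* Let $t_j=2^{-j}$, $j\in\mathbf Z$. Let $\eta_j$ be the piecewise linear hat function with support $[t_j/2,2t_j]$ and $\eta_j(t_j)=1$. Then $\sum_j\eta_j=1$ on $(0,\infty)$ and $|\eta_j'|\le2/t_j$.

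Put $\zeta_j=z\,\eta_j(v)$ and $r_j=\Theta\epsilon t_j$, where $\Theta$ is chosen below. Since $\zeta_j=0$ unless $t_j<4\kappa$, all relevant $r_j$ are at most $r_*$ provided that $4\Theta\bar\epsilon\kappa\le r_*$. Wherever $\zeta_j\neq0$ we have $t_j/2\le v\le2t_j$. So (10) and (11) give

$$\int v\zeta_j\,d\mu\le C_2\,t_j\int|\nabla\zeta_j|+C_2\Big(\frac1{\Theta\epsilon}+\Theta\epsilon\omega'\Big)\int\zeta_j,$$

where $C_2=C_2(\Omega,L,K)$.

Set $\Theta=32C_2/\alpha$ and $c_1=\Theta^{-2}$. By hypothesis we can choose $\omega'$ with $\bar\epsilon^{\,2}\omega'\le c_1$. The coefficient of $\int\zeta_j$ is then at most $\alpha/(16\epsilon)$. Moreover,

$$\sum_jt_j|\nabla\zeta_j|\le2v|\nabla z|+4z|\nabla v|\le C\kappa\Big(|\nabla z|+\frac\kappa\epsilon\Big)\chi_T.$$

We have $\sum_j\zeta_j\le z$, and $\sum_jv\zeta_j=vz$ holds also where $v=0$. Summing over $j$ therefore yields

$$\int vz\,d\mu\le C\kappa\int_T\Big(|\nabla z|+\frac\kappa\epsilon\Big)+\frac{\alpha}{16\epsilon}\int z.$$

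*Step 3: conclusion.* Take $w=z$ in the inequality assumed for $v$. On $T$ we have $1-v\ge\frac12$ and $-\nabla v\cdot\nabla z\ge\frac12|\nabla z|^2-\kappa^2/(2\epsilon^2)$. Hence

$$\frac{\alpha\epsilon}2\int|\nabla z|^2+\frac\alpha{8\epsilon}\int z\le\frac{\alpha\kappa^2}{2\epsilon}|T|+\int vz\,d\mu.$$

Step 2 and Young's inequality now give (9), with $C_1$ independent of $\kappa$ and $\epsilon$. Apply Lemma 3.1 with $\kappa=\min\{\kappa_0,\ r_*/(4\Theta\bar\epsilon)\}$. ∎

### 3.3. Existence

**Proposition 3.4.** *If $F$ and $\epsilon$ satisfy the hypotheses of Proposition 3.2 or of Proposition 3.3, then (2) has a minimizer.*

*Proof.* We have

$$\int v^2d|Du|=\sup\Big\{\int u\operatorname{div}(v^2\xi):\ \xi\in C^1_c(\Omega;\mathbf R^n),\ |\xi|\le1\Big\}.$$

So, on pairs with $0\le v\le1$, the energy is lower semicontinuous under $L^1$ convergence of $u$ and weak $H^1$ convergence of $v$. Under the constraint $\delta\le v\le1$ with $\delta>0$, minimizing sequences are bounded in $BV\times H^1$. Hence a constrained minimizer exists.

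By truncation, this pair is also minimal under the single constraint $v\ge\delta$. Thus Proposition 3.2 or 3.3 applies to it and gives $v\ge\kappa$. The constrained minimum is therefore the same for all $\delta\le\kappa$. It equals the infimum in (2), because $\mathcal E(u,\max\{v,\delta\})\to\mathcal E(u,v)$ as $\delta\to0$ whenever $0\le v\le1$. ∎

## 4. Nearby Level Sets Form a Dipole Layer

In this section $(u,v)$ is a local minimizer with $v\ge\kappa>0$. The constants may also depend on $\kappa$, but not on $\epsilon$ or $\lambda$.

We call a set $E\subset\Omega$ *optimal* if it minimizes

$$\mathcal P(E)=\int v^2\,d|D\chi_E|+\int_Ep.$$

By the coarea formula, the right side of (7) equals $a\int p+\int_a^b\mathcal P(\{u'>s\})\,ds$. Comparison with the functions $a+L\chi_E$ gives the thresholding principle familiar from [7]: *if $u'$ minimizes the right side of (7), then $\{u'>s\}$ is optimal for a.e. $s\in(a,b)$.* In particular this holds for $E_s:=\{u>s\}$.

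For an optimal set, $\partial E$ denotes the support of $|D\chi_E|$ in $\Omega$. The next lemma is a standard density estimate (compare [14]).

**Lemma 4.1.** *There is $r_0=c/\lambda\le\operatorname{diam}\Omega$ such that, for every optimal $E$, every $x\in\partial E$ and every $r\le r_0$,*

$$|E\cap\Omega_r(x)|\ge cr^n,\qquad|\Omega_r(x)\setminus E|\ge cr^n,\qquad cr^{n-1}\le P(E;\Omega_r(x))\le Cr^{n-1}.\tag{12}$$

*The last inequality holds for all $x\in\Omega$, and so does $\mu(\Omega_r(x))\le Cr^{n-1}$.*

*Proof.* Let $V(r)=|E\cap\Omega_r(x)|$. Comparing $E$ with $E\setminus B_r(x)$ gives, for a.e. $r$,

$$\kappa^2P(E;\Omega_r(x))+\int_{E\cap\Omega_r(x)}p\le V'(r).\tag{13}$$

This proves the upper bound on the perimeter, and the coarea formula gives the bound on $\mu$.

For small $r_0$ we have $V\le|\Omega|/2$. The isoperimetric inequality in $\Omega$, applied to $E\cap B_r(x)$, then gives $V^{(n-1)/n}\le CV'+C\lambda V$. The last term is absorbed when $\lambda r\le c$. If $x\in\partial E$, then $V(r)>0$ for all $r>0$, and integration gives $V(r)\ge cr^n$.

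The set $\Omega\setminus E$ is optimal for $-p$, so it satisfies the same bound. The lower bound on the perimeter follows from (3). ∎

Federer's theorem [2, Theorem 3.61] states that a set of finite perimeter has density $0$ or $1$ at $\mathcal H^{n-1}$-a.e. point outside its reduced boundary. On the reduced boundary the density is $\frac12$. With (12), this shows that $|D\chi_E|$ is the restriction of $\mathcal H^{n-1}$ to $\partial E$ for optimal $E$.

The boundaries of nested optimal sets may overlap. The next lemma finds a place where they are apart.

**Lemma 4.2.** *There is a constant $\gamma\in(0,1)$ with the following property. Let $E'\subset E$ be optimal, $x\in\Omega$ and $0<r\le r_0/4$. Suppose that $\Omega_r(x)\subset E\setminus E'$ up to a null set, and that $\Omega_{2r}(x)$ meets $\partial E\cup\partial E'$. Then some $q\in\Omega_{4r}(x)$ lies on one of $\partial E,\partial E'$ and has distance at least $\gamma r$ from the other.*

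*Proof.* We use only (12). Suppose that the claim fails with $\gamma=1/k$ for $E'_k\subset E_k$, $x_k$ and $r_k$. Translate and rescale so that $x_k=0$ and $r_k=1$. The sets $\Omega_{4r_k}(x_k)$ become convex sets $O_k\subset B_4(0)$, each containing a ball of a fixed radius. Along a subsequence they converge to an open convex set $O$, and every compact subset of $O$ lies in $O_k$ for large $k$.

By (12), the sets $E_k\cap O_k$ and $E'_k\cap O_k$ have bounded perimeters. Along a further subsequence they converge in $L^1$ to sets of finite perimeter $E_\infty\supset E'_\infty$. Let $G_\infty=E_\infty\setminus E'_\infty$. The first hypothesis gives $|G_\infty|>0$. The second hypothesis and (12) give $|O\setminus G_\infty|>0$. Hence $P(G_\infty;O)>0$.

By Federer's theorem, there is $\bar x\in O$ where $G_\infty$ has density $\frac12$ and both $E_\infty$ and $E'_\infty$ have densities in $\{0,\frac12,1\}$. Thus either $E'_\infty$ has density $0$ at $\bar x$, or $E_\infty$ has density $1$ there.

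Fix a small $s>0$. The function $\chi_{G_\infty}$ is not constant on $B_{s/4}(\bar x)$, so this ball meets $\partial E_k\cup\partial E'_k$ for large $k$. Since the claim fails with $\gamma=1/k$, the ball $B_{s/2}(\bar x)$ meets both boundaries for large $k$. Applying (12) and passing to the limit, we get

$$|E'_\infty\cap B_s(\bar x)|\ge cs^n,\qquad|B_s(\bar x)\setminus E_\infty|\ge cs^n.$$

This holds for all small $s$ and excludes both alternatives. ∎

**Proposition 4.3.** *Let $E'\subset E$ be optimal, $G=E\setminus E'$ and $\nu=|D\chi_E|-|D\chi_{E'}|$. If $0<|G|\le c\lambda^{-n}$, then there is a Lipschitz function $w$ with $\mathcal Q(w)>0$ and*

$$\Big(\int vw\,d\nu\Big)^2\ge\frac{c\,|G|}{\epsilon+|G|^{1/n}}\ \mathcal Q(w).\tag{14}$$

*Proof.* We may assume $|G|<|\Omega|$, so that the relatively closed null set $\Sigma=\partial E\cup\partial E'$ is not empty. For a.e. $x\in G$, the number $r(x)=\operatorname{dist}(x,\Sigma)$ is positive, and the connected set $\Omega_{r(x)}(x)$ lies in $G$ up to a null set. Hence $r(x)\le C|G|^{1/n}\le r_0/4$. Let $q(x)$ be given by Lemma 4.2.

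The balls $B_{4r(x)}(q(x))$ cover almost all of $G$. By Vitali's covering lemma, there are finitely many disjoint ones, $B_{4r_i}(q_i)$, such that the radii $\rho_i=\gamma r_i$ satisfy

$$\sum_i\rho_i^n\ge c|G|,\qquad\rho_i\le C|G|^{1/n}.$$

Let $\Sigma_i$ be the boundary that contains $q_i$. The ball $B_{\rho_i}(q_i)$ does not meet the other boundary. Put $\sigma_i=1$ if $\Sigma_i=\partial E$, and $\sigma_i=-1$ otherwise.

Let $\delta_i=\min\{\rho_i,\epsilon\}$. Choose a maximal family of points $q_{ij}\in\Sigma_i\cap B_{\rho_i/2}(q_i)$, $1\le j\le N_i$, with mutual distances at least $\delta_i$. The balls $B_{\delta_i}(q_{ij})$ cover this part of $\Sigma_i$, so (12) gives

$$N_i\delta_i^{n-1}\ge c\rho_i^{n-1}.$$

The balls $B_{\delta_i/2}(q_{ij})$ are disjoint and lie in $B_{\rho_i}(q_i)$. Define

$$w(x)=\sum_{i,j}\sigma_i\Big(\frac{\delta_i}2-|x-q_{ij}|\Big)_+,\qquad S=\sum_iN_i\delta_i^n.$$

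Since $v\ge\kappa$, the lower perimeter bound in (12) gives $\int vw\,d\nu\ge cS$. The bound on $\mu$ and the inequality $\delta_i\le\epsilon$ give

$$\mathcal Q(w)\le C\sum_iN_i\Big(\delta_i^{n+1}+\epsilon\delta_i^n+\frac{\delta_i^{n+2}}\epsilon\Big)\le C\epsilon S.$$

Therefore

$$\frac{(\int vw\,d\nu)^2}{\mathcal Q(w)}\ge\frac{cS}\epsilon\ge c\sum_i\frac{\rho_i^{n-1}\delta_i}\epsilon=c\sum_i\frac{\rho_i^n}{\max\{\rho_i,\epsilon\}}\ge\frac{c\,|G|}{\epsilon+|G|^{1/n}}.\qquad∎$$

## 5. MSTV Reconstructions are Piecewise Constant

We now combine the upper bound (8) with the lower bound (14).

**Proposition 5.1.** *Let $(u,v)$ be a local minimizer with $v\ge\kappa>0$. There are $c_3,C_3>0$, depending only on $\Omega,\alpha,L,\kappa$, with the following property. Suppose that $0<m\le c_3\lambda^{-n}$ and*

$$C_3\,(\epsilon+|G|^{1/n})\,\|B\chi_G\|^2<|G|\qquad\text{for all }G\subset\Omega\text{ with }0<|G|<m.\tag{15}$$

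*Then $u$ is piecewise constant, and each of its regions has volume at least $m$.*

*Proof.* For suitable $c_3$ and $C_3$, Proposition 4.3 and (15) imply the following statement.

(∗) Let $E'\subset E$ be optimal. Suppose that the inequality in (8) holds for all Lipschitz $w$, with $h=\chi_{E\setminus E'}$ and $\nu=|D\chi_E|-|D\chi_{E'}|$. Then $|E\setminus E'|$ is either $0$ or at least $m$.

*Step 1: $u$ takes finitely many values.* Let $\psi$ be Lipschitz on $[a,b]$ with $\psi(a)=\psi(b)=0$. For small $|t|$, the map $s\mapsto s+t\psi(s)$ is an increasing bi-Lipschitz bijection of $[a,b]$. The coarea formula and a change of variables give

$$|D(u+t\psi(u))|=\mu+t\int_a^b\psi'(s)\,|D\chi_{E_s}|\,ds.$$

So Lemma 2.2 applies to $h=\psi(u)$.

Fix a countable dense subset of $C(\overline\Omega)$. Let $\mathcal S$ be the set of $s\in(a,b)$ such that $E_s$ is optimal and $s$ is a Lebesgue point of $s\mapsto\int vw\,d|D\chi_{E_s}|$ for every $w$ in this subset. Then $\mathcal S$ has full measure. Comparison with the empty set shows that optimal sets have perimeter at most $\lambda|\Omega|/\kappa^2$. Hence the points of $\mathcal S$ are Lebesgue points for every $w\in C(\overline\Omega)$.

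Given $s<s'$ in $\mathcal S$, take $\psi'=\tau^{-1}(\chi_{(s,s+\tau)}-\chi_{(s',s'+\tau)})$ and let $\tau\downarrow0$ in (8). Since $\psi(u)\to\chi_{E_s\setminus E_{s'}}$ in $L^2$, statement (∗) applies to $E_{s'}\subset E_s$. Thus $|\{s<u\le s'\}|$ is either $0$ or at least $m$.

It follows that every point of $(a,b)$ in the essential range of $u$ is attained on a set of volume at least $m$. So $u$ takes finitely many values $g_1<\dots<g_k$.

*Step 2: the edge set.* For $i<k$, the set $E_{g_i}$ equals $E_s$ for all $s\in(g_i,g_{i+1})$, so it is optimal. Put $\Gamma=\bigcup_{i<k}\partial E_{g_i}$. This set is relatively closed, $\mathcal H^{n-1}(\Gamma)<\infty$, and

$$\mu=\sum_{i<k}(g_{i+1}-g_i)\,\mathcal H^{n-1}|_{\partial E_{g_i}}.$$

Hence $\Gamma$ is the jump set of $u$ up to an $\mathcal H^{n-1}$-null set, and $u$ is constant on each component of $\Omega\setminus\Gamma$.

*Step 3: the regions.* Let $U$ be such a component, with value $g$. Its topological boundary in $\Omega$ lies in $\Gamma$, so $U$ has finite perimeter. At $\mathcal H^{n-1}$-a.e. point of its reduced boundary in $\Omega$, the inner trace of $u$ is $g$ and the outer trace is another value $g'$. Therefore, for small $|t|$,

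$$|D(u+t\chi_U)|=\mu+t\nu,\qquad\nu=\operatorname{sign}(g-g')\,|D\chi_U|.$$

Suppose first that $a<g<b$, and put $E'=\{u>g\}$ and $E=E'\cup U$. For small $t>0$, the superlevel sets of $u+t\chi_U$ differ from those of $u$ only at levels in $[g,g+t)$, where $E$ replaces $E'$. Thus $\nu=|D\chi_E|-|D\chi_{E'}|$.

The right side of (7) at $u'=u+t\chi_U$ is affine in $t$ near $0$ and minimal at $t=0$, so it is constant there. By the thresholding principle, both $E$ and $E'$ are optimal. Lemma 2.2 and (∗) give $|U|\ge m$.

If $g=b$, then $\nu=|D\chi_U|$, and (7) with $u'=u-t\chi_U$ gives $\kappa^2P(U;\Omega)\le\lambda|U|$. By the isoperimetric inequality, $|U|\ge\min\{|\Omega|/2,\ c\lambda^{-n}\}$. This is at least $m$ if $c_3$ is small. The case $g=a$ is symmetric. ∎

**Theorem 5.2.** *There are $c_0,C_0>0$, depending only on $\Omega$, $\alpha$ and $b-a$, such that the following holds. If Assumption 1 is satisfied and $0<\epsilon\le c_0/\lambda$, then (2) has a minimizer. For every minimizer $(u,v)$, the image $u$ is piecewise constant with at most $C_0\lambda^n$ regions, and each region has volume at least $|\Omega|/(C_0\lambda^n)$.*

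*Proof.* Let $\kappa$ be given by Proposition 3.2, and put $c_0=\min\{\kappa^2,1/(2C_3)\}$. Minimizers exist by Proposition 3.4, and they satisfy $v\ge\kappa$. Since $\|B\chi_G\|^2\le\lambda|G|$, condition (15) holds with $m=\min\{c_3,(2C_3)^{-n}\}\lambda^{-n}$. ∎

**Theorem 5.3.** *Let Assumptions 1 and 2 hold, and let $\bar\epsilon>0$ satisfy $\bar\epsilon^{\,2}\omega<c_1$, with $c_1$ from Proposition 3.3. (If $\omega=0$, then $\bar\epsilon$ is arbitrary.) There is $N<\infty$ such that, for every $\epsilon\in(0,\bar\epsilon]$, problem (2) has a minimizer, and the image $u$ of every local minimizer is piecewise constant with at most $N$ regions.*

*Proof.* Existence is Proposition 3.4. By Lemma 2.1 and Proposition 3.3, all local minimizers satisfy $v\ge\kappa$ with one $\kappa>0$.

As $|G|\to0$, the functions $\chi_G/|G|^{1/2}$ converge weakly to $0$ in $L^2$. Since $B$ is compact, $\|B\chi_G\|^2/|G|\to0$ uniformly as $|G|\to0$. So (15) holds for one $m>0$ and all $\epsilon\le\bar\epsilon$. Take $N=|\Omega|/m$. ∎

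### 5.1. The edges

**Theorem 5.4.** *In Theorems 5.2 and 5.3, the edge set $\Gamma$ is the union of the boundaries in $\Omega$ of finitely many nested sets. Each boundary is a $C^{1,\sigma}$ hypersurface, for every $\sigma<\frac12$, outside a relatively closed set of Hausdorff dimension at most $n-8$. This exceptional set is empty for $n\le7$.*

*Proof.* Here the constants may depend on the solution. By (6) and Lemma 4.1, $\Delta v$ is a measure with $|\Delta v|(B_r)\le Cr^{n-1}$ on small balls. Locally, $v$ is the Newtonian potential of such a measure plus a harmonic function. Hence $v\in C^{0,2\sigma}_{\rm loc}(\Omega)$ for every $\sigma<\frac12$.

Let $E$ be optimal, let $B_r$ be a small ball in a fixed compact subset of $\Omega$, and let $\tilde E\,\triangle\,E\Subset B_r$. Optimality, the Hölder continuity of $v\ge\kappa$, and (12) give

$$P(E;B_r)\le P(\tilde E;B_r)+Cr^{n-1+2\sigma}.$$

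Tamanini's theorem [19] states that a set with this property has a $C^{1,\sigma}$ boundary outside a singular set of the stated size. Apply it to the sets $E_{g_i}$. ∎

**Remark 2.** Nested $C^1$ boundaries are tangent wherever they meet. In two dimensions the edges therefore have no free ends inside $\Omega$, and they can branch only tangentially.

### 5.2. Sharpness

The condition $\epsilon\le c_0/\lambda$ in Theorem 5.2 is optimal up to the constant, as ordinary denoising shows.

**Proposition 5.5.** *Let $\Omega=(0,1)^n$, $[a,b]=[0,1]$ and $F(u)=\frac\lambda2\int(u-x_1)^2$. If $\lambda>24$ and $\alpha\epsilon\lambda>2$, then (2) has minimizers, and for none of them does $u$ take only finitely many values.*

*Proof.* Let $\mathcal E_1$ be the corresponding energy on $(0,1)$. Lemma 2.1 and the thresholding principle also hold in one dimension. Slicing parallel to the first axis (see [2, §3.11] and [8, §4.9]) gives

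$$\mathcal E(u,v)\ge\int\mathcal E_1\big(u(\cdot,x'),v(\cdot,x')\big)\,dx',$$

with equality for functions of $x_1$ alone. So minimizers of $\mathcal E_1$ give minimizers of $\mathcal E$, and almost every slice of a minimizer of $\mathcal E$ minimizes $\mathcal E_1$. It suffices to treat $\mathcal E_1$.

For existence, first minimize under the constraint $\delta\le v\le1$. Suppose that an optimal level set $E_s$ has a component interval with right endpoint $\bar x<1$. If $s\ge\bar x$, then $p=\lambda(u-x)>0$ on this interval, and removing it lowers $\mathcal P$. If $s<\bar x$, then $p<0$ on the gap that follows, and filling it lowers $\mathcal P$. Both are impossible. So $u$ is nondecreasing and has variation at most $1$. Letting $\delta\to0$ gives a minimizer, by compactness and lower semicontinuity.

Now let $(u,v)$ be a minimizer for which $u$ takes finitely many values. A constant image has energy at least $\lambda/24>1=\mathcal E_1(x,1)$. Thus $u$ has an isolated jump of height $t>0$ at some point $\bar x$. By (6), $v$ is piecewise $C^2$ and

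$$v'(\bar x+)-v'(\bar x-)=\frac{v(\bar x)\,t}{\alpha\epsilon}.$$

Apply (7) to the two images obtained by moving the jump to $\bar x\pm\tau$. Add the two inequalities, divide by $\tau$, and let $\tau\downarrow0$. The result is

$$\frac{2v(\bar x)^2t^2}{\alpha\epsilon}-\lambda t^2\ge0.$$

Since $0\le v\le1$, this contradicts $\alpha\epsilon\lambda>2$. ∎

**Remark 3.** The exponent $n$ in Theorem 5.2 is also optimal. Take a grid of side $R/\lambda$ and $F(u)=\int pu$, where $p=-\lambda$ on the cubes whose indices are all even, and $p=\lambda$ elsewhere. Let $\epsilon\le c_0/\lambda$, and consider a minimizer.

Suppose that $p=\lambda$ on $\Omega_r(x)$, with $|B_r|\le|\Omega|/2$, and that an optimal set has positive volume in every neighborhood of $x$. Then (13) gives $V^{(n-1)/n}\le CV'$ and $\lambda V\le V'$ up to radius $r$. Thus $c\lambda r^n\le Cr^{n-1}$, that is, $r\le C/\lambda$.

Fix $R$ large and let $\lambda$ be large. Then $u=a$ at distance more than $R/(4\lambda)$ from the negative cubes. By the same argument for complements, $u=b$ near their centers. So there are at least $c\lambda^n$ regions.

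## 6. Applications to Image Reconstruction

### 6.1. Deblurring and CT

For Gaussian noise, $F(u)=\|Au-y\|^2/(2\beta)$. Then (5) holds with $p_u=A^*(Au-y)/\beta$ and $B=A/\sqrt\beta$.

*Deblurring.* Let $Au=k*(\chi_\Omega u)$ with $k\in H^1(\mathbf R^n)$, and let $y\in L^2(\mathbf R^n)$. The operator $A$ is Hilbert-Schmidt. The residuals $Au-y$ are bounded in $L^2$, so the functions $p_u$ are uniformly bounded and their gradients are uniformly equicontinuous. Thus $\omega=0$. Theorem 5.3 applies to all local minimizers, for all $\alpha,\beta,\epsilon>0$.

*CT with finitely many beams.* Let $(Au)_i=\int_\Omega A_iu$ for $i=1,\dots,M$. Here $A_i$ is a positive multiple of the characteristic function of a convex polyhedral beam, and $w_i=\int_\Omega A_i>0$. Besides the Gaussian term we may use, for $a>0$ and $y_i\ge0$, the Poisson term

$$F(u)=\frac1\beta\sum_i\big((Au)_i-y_i\log(Au)_i\big).\tag{16}$$

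It satisfies (5) with

$$p_u=\frac1\beta\sum_iA_i\Big(1-\frac{y_i}{(Au)_i}\Big),\qquad\|Bh\|^2=\frac1\beta\sum_i\frac{y_i(Ah)_i^2}{a^2w_i^2}.$$

In both cases $B$ has finite rank, and $p_u$ is constant on the convex cells cut out by the hyperplanes bounding the beams. Again $\omega=0$, and Theorem 5.3 applies for all $\alpha,\beta,\epsilon>0$.

*CT with complete data.* Let $A$ be the X-ray transform, with the Gaussian data term. Let $y=Af+e$, where $f\in L^\infty(\Omega)$, $e\in L^2$, and $A^*e$ is Lipschitz on $\Omega$. The operator $A^*A$ is convolution with a multiple of $|x|^{1-n}$, so $A$ is compact.

Consider $A^*A(u-f)$ on a cube of side $r$. The part of $u-f$ within distance $2\sqrt n\,r$ of the center contributes $O(r)$. The rest contributes a function with Hessian $O(1/r)$. Hence $\omega\le C'/\beta$, where $C'$ depends on $n,a,b,\|f\|_\infty$ and the Lipschitz constant of $A^*e$. Theorem 5.3 applies when $\epsilon^2<c_1\beta/C'$.

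### 6.2. EM+MSTV

We finally consider Algorithms 1 and 2 of [20] for images defined on $\Omega$, with $a>0$. Let $A_i\ge0$ be arbitrary bounded functions with $w_i=\int A_i>0$ and $\bar A=\sum_iA_i>0$ a.e. Assume that $0\le y_i\le Rw_i$. The data term is (16) for Poisson noise, and $\sum_i((Au)_i-y_i)^2/(2\beta w_i)$ for weighted Gaussian noise.

Given $u'\in\mathcal U$, define in these two cases, respectively,

$$F(u\,|\,u')=\frac1\beta\int\bar A\,(u-u^{EM}\log u),\qquad u^{EM}=\frac{u'}{\bar A}\sum_i\frac{A_iy_i}{(Au')_i},$$

$$F(u\,|\,u')=\frac1{2\beta}\int\bar A\,(u-u^{SART})^2,\qquad u^{SART}=u'+\frac1{\bar A}\sum_i\frac{A_i\,(y_i-(Au')_i)}{w_i}.$$

Starting from $u^0\in\mathcal U$, the algorithm is

$$(u^{k+1},v^{k+1})\in\underset{(u,v)\text{ admissible}}{\operatorname{argmin}}\ J(u,v)+F(u\,|\,u^k).\tag{17}$$

The functions $u^{EM}$ and $u^{SART}$ are bounded in terms of $a,b,R$. So every $F(\cdot\,|\,u')$ satisfies Assumption 1 with $B=\sqrt\lambda\,\mathrm{Id}$ and

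$$\lambda=\max\{1,\ C(a,b,R)\|\bar A\|_\infty/\beta\}.$$

This number does not otherwise depend on the number of measurements.

**Theorem 6.1.** *If $\epsilon\le c_0/\lambda$, then the iteration (17) is well defined and $(u^k)$ is precompact in $L^1(\Omega)$. Every $u^k$ with $k\ge1$, and every cluster point, is piecewise constant with at most $C_0\lambda^n$ regions.*

*Proof.* Theorem 5.2 gives the existence and the structure of the iterates. Its proof also gives $v^k\ge\kappa$. Let

$$S(u,u')=F(u\,|\,u')-F(u'\,|\,u')+F(u').$$

This function is continuous on $\mathcal U\times\mathcal U$ for the $L^1$ norm. Jensen's inequality gives the usual EM bound $F(u)\le S(u,u')$, with equality for $u=u'$. Hence

$$\mathcal E(u^{k+1},v^{k+1})\le J(u,v)+S(u,u^k)$$

for every admissible $(u,v)$. The energies are therefore nonincreasing, and $(u^k,v^k)_{k\ge1}$ is bounded in $BV\times H^1$.

Let $u^k\to u^*$ in $L^1$ and $v^k\rightharpoonup v^*$ in $H^1$ along a subsequence. Lower semicontinuity gives

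$$J(u^*,v^*)+S(u^*,u^*)\le\lim_k\mathcal E(u^k,v^k)\le J(u,v)+S(u,u^*)$$

for every admissible $(u,v)$. So $(u^*,v^*)$ minimizes $J+F(\cdot\,|\,u^*)$, and Theorem 5.2 applies to it. ∎

## 7. Conclusion

We have shown that the MSTV functional gives exact segmentations at positive phase-field width, for bounded images on convex domains in every dimension $n\ge2$. Under Assumption 1 this holds for all minimizers when $\epsilon\lambda$ is small, with a bound of optimal order on the number of regions. For blur with an $H^1$ kernel and for CT with finitely many beams, it holds for all local minimizers and all $\epsilon>0$. This offers an explanation of the sharp edges observed with EM+MSTV. It also shows that, in these regimes, a smooth intensity ramp can only be rendered by finitely many constant patches. The results concern the continuous model, and mesh-independent bounds for its pixel discretizations remain to be proved.

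## References

[1] R. Alicandro, A. Braides and J. Shah, *Free-discontinuity problems via functionals involving the $L^1$-norm of the gradient and their approximation*, Interfaces and Free Boundaries, **1** (1999), 17–37.

[2] L. Ambrosio, N. Fusco and D. Pallara, "Functions of Bounded Variation and Free Discontinuity Problems", Oxford University Press, 2000.

[3] L. Ambrosio and V. M. Tortorelli, *Approximation of functionals depending on jumps by elliptic functionals via Γ-convergence*, Communications on Pure and Applied Mathematics, **43** (1990), 999–1036.

[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, *On representer theorems and convex regularization*, SIAM Journal on Optimization, **29** (2019), 1260–1281.

[5] K. Bredies and M. Carioni, *Sparsity of solutions for variational inverse problems with finite-dimensional data*, Calculus of Variations and Partial Differential Equations, **59** (2020), Paper 14.

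[6] V. Caselles, A. Chambolle and M. Novaga, *The discontinuity set of solutions of the TV denoising problem and some extensions*, Multiscale Modeling and Simulation, **6** (2007), 879–894.

[7] T. F. Chan, S. Esedoglu and M. Nikolova, *Algorithms for finding global minimizers of image segmentation and denoising models*, SIAM Journal on Applied Mathematics, **66** (2006), 1632–1648.

[8] L. C. Evans and R. F. Gariepy, "Measure Theory and Fine Properties of Functions", CRC Press, 1992.

[9] Y. Giga, A. Kubo, H. Kuroda, J. Okamoto and K. Sakakibara, *On segmentation by total variation type energies of Kobayashi-Warren-Carter type with fidelity*, arXiv:2408.04228.

[10] Y. Giga, A. Kubo, H. Kuroda and K. Sakakibara, *Segmentation of monotone data by Kobayashi-Warren-Carter type total variation energies*, arXiv:2603.28078.

[11] Y. Giga, H. Kuroda, J. Okamoto and K. Sakakibara, *From the Kobayashi-Warren-Carter model to the Potts model in image analysis*, arXiv:2612.04984.

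[12] Y. Giga, J. Okamoto, K. Sakakibara and M. Uesaka, *On a singular limit of the Kobayashi-Warren-Carter energy*, arXiv:2205.14314.

[13] R. Kobayashi, J. A. Warren and W. C. Carter, *A continuum model of grain boundaries*, Physica D, **140** (2000), 141–150.

[14] F. Maggi, "Sets of Finite Perimeter and Geometric Variational Problems", Cambridge University Press, 2012.

[15] S. Moll, K. Shirakawa and H. Watanabe, *Kobayashi-Warren-Carter type systems with nonhomogeneous Dirichlet boundary data for crystalline orientation*, Nonlinear Analysis, **217** (2022), 112722.

[16] M. Nikolova, *Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares*, Multiscale Modeling and Simulation, **4** (2005), 960–991.

[17] J. Shah, *A common framework for curve evolution, segmentation and anisotropic diffusion*, in "Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition", (1996), 136–142.

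[18] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Annales de l'Institut Fourier, **15** (1965), 189–257.

[19] I. Tamanini, *Boundaries of Caccioppoli sets with Hölder-continuous normal vector*, Journal für die reine und angewandte Mathematik, **334** (1982), 27–39.

[20] M. Yan, A. A. T. Bui, J. Cong and L. A. Vese, *General convergent expectation maximization (EM)-type algorithms for image reconstruction*, Inverse Problems and Imaging, **7** (2013), 1007–1029.
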